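\documentclass[11pt]{article}
\usepackage{natbib, amsmath, amssymb, amsthm, bm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[3]

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}_0}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}}
\newcommand{\Jt}{\widetilde{\bm{J}}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\Dl}{\bm{\Delta}}
\newcommand{\Pj}{\bm{\Pi}}
\newcommand{\uc}{\underline{c}}

\begin{document}

\title{A Short Proof of Corrected Consistency Theorems for Structured Gene-Environment Interaction Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gene-environment (G-E) interaction analysis, a hierarchy can be enforced by writing each interaction as a multiple of its main G effect. Wu, Zhang and Ma (2018) combine this device with a minimax concave penalty and a quadratic structure penalty. Their main theorem asserts that an oracle estimate is, with probability tending to one, a strict local minimizer of the penalized objective. In this note, we replace their expansions of the score by one inequality, which bounds the estimation error and the residual together. Four of their design conditions become unnecessary. The theorem as printed is false, and needs two corrections. The interaction multipliers of null G factors must be set to zero, and the gradient of the structure penalty on the null coordinates must not exceed the sparsity tuning parameter. Under the original conditions, we prove the corrected theorem when this gradient is below the tuning parameter by a fixed fraction, and prove that the conclusion fails when it is above by a fixed fraction. The same inequality gives their tail bound for the oracle estimate, with the original constants, when its free parameter exceeds an explicit threshold. Examples show that none of the three restrictions can simply be removed.
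\end{abstract}

\section{Introduction}

Joint models for genetic (G) factors, environmental (E) factors, and their interactions typically have far more coefficients than subjects. They are usually required to be hierarchical, so that a G-E interaction enters only together with its main G effect. One way to achieve this, used by \citet{Choi10} for pairwise interactions, is to make main effects factors of the interaction coefficient. \citet{WZM18}, henceforth WZM, follow this route. They select effects with the minimax concave penalty (MCP) of \citet{Zhang10}, and add a quadratic penalty that reflects the ordering of SNPs or a gene network. All our statements about WZM refer to the arXiv version of October 2018.

The theory of concave penalties is well developed for models that are linear in their parameters. One fits the model on the true support, and checks that the gradient in every other coordinate is smaller than the slope of the penalty at zero. See \citet{FanLi01}, \citet{FanLv11}, and \citet{Loh17}. For least squares this check is easy, because the oracle residual is a projection of the noise, and no condition on the correlations between important and unimportant variables is needed \citep{Kim08,Zhang10,FXZ14}. The closest result of this kind is that of \citet{Huang11}, who treat the MCP plus a Laplacian penalty using a closed form for the oracle estimate.

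With products of parameters, no such closed form is available. WZM first locate the oracle estimate by expanding the objective on a small sphere (their Theorem 1). For their main result (Theorem 2), they appeal to the optimality criterion of \citet{FanLv11} and expand the score to second order, once for main effects and once for interactions. Two correlation conditions and two eigenvalue conditions are imposed to control the resulting terms. We know of no other proof of this theorem.

In this note, we show that the projection argument survives without a closed form. The fitted mean is nonlinear in the parameters, but on the true support it stays in a fixed linear space of low dimension. Comparing the objective at the estimate and at the truth, in the manner of the basic inequality of least squares theory \citep{Geer00}, therefore bounds both the parameter error and the distance from the residual to the noise. A single application of the Cauchy-Schwarz inequality then handles all null coordinates. The score expansions, the four conditions attached to them, and the external optimality criterion are not needed.

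We do not prove the statements of WZM verbatim, because they are false. Their Theorem 2 needs a different choice for a block of unidentified parameters and a bound on the structure penalty off the support. We show that the first change loses nothing, and that the second is sharp apart from a boundary case. Their Theorem 1 needs a lower bound on its free constant. Counterexamples are given in Section 3.

\section{Methods}

Let $\bm{Y}$ be the response vector for $n$ subjects, and let $\bm{Z}$ ($n\times q$) and $\bm{X}$ ($n\times p$) hold the E and G measurements. Write $\odot$ for the entrywise product, and let $\bm{W}^{(k)}$ have columns $\bm{W}^{(k)}_j=\bm{Z}_k\odot\bm{X}_j$. With $\bt=(\bm{\alpha}',\bm{\beta}',\bm{\gamma}_1',\cdots,\bm{\gamma}_q')'$, the model is
\[
\bm{Y}=\bm{\mu}(\bt^0)+\eps,\qquad
\bm{\mu}(\bt)=\bm{Z}\bm{\alpha}+\bm{X}\bm{\beta}+\sum_{k=1}^q\bm{W}^{(k)}(\bm{\beta}\odot\bm{\gamma}_k).
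\]
The interaction coefficients are $\eta_{kj}=\beta_j\gamma_{kj}$. When $\beta_j^0=0$, the multiplier $\gamma^0_{kj}$ has no effect on the model, and we define it to be zero.

Given a symmetric $p\times p$ matrix $\bm{J}$, put $\Jt=\textrm{diag}(\bm{0}_{q\times q},\bm{J},\cdots,\bm{J})$, with $q+1$ copies of $\bm{J}$. The objective function of WZM is
\begin{equation}\label{obj}
Q_n(\bt)=S_n(\bt)+\sum_{l>q}\rho(|\theta_l|),\qquad
S_n(\bt)=\frac{1}{2n}\|\bm{Y}-\bm{\mu}(\bt)\|_2^2+\frac{\lambda_2}{2}\bt'\Jt\bt .
\end{equation}
The sum runs over the $\beta$ and $\gamma$ coordinates, and $\rho$ is the MCP:
\[
\rho(t)=\lambda_1t-\frac{t^2}{2r}\quad(0\leq t\leq r\lambda_1),\qquad
\rho(t)=\frac{r\lambda_1^2}{2}\quad(t\geq r\lambda_1).
\]

\noindent{\bf Structure matrices}
WZM consider two choices of $\bm{J}$. The spline matrix is defined by $\bm{\beta}'\bm{J}\bm{\beta}=\sum_{j=2}^{p-1}(\beta_{j+1}-2\beta_j+\beta_{j-1})^2$, and has eigenvalues in $[0,16]$. The Laplacian matrix is $\bm{I}-\bm{D}^{-1/2}\bm{A}\bm{D}^{-1/2}$, where $\bm{A}=(a_{jl})$ is a symmetric adjacency matrix and $\bm{D}=\textrm{diag}(\sum_l|a_{jl}|)$. Its eigenvalues lie in $[0,2]$, since $|\bm{\nu}'\bm{A}\bm{\nu}|\leq\bm{\nu}'\bm{D}\bm{\nu}$ for all $\bm{\nu}$.

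\subsection{Statistical properties}

The design, $\bm{J}$, $\lambda_1>0$, and $\lambda_2\geq0$ are nonrandom. They may depend on $n$, as may $\bt^0$ and $p\geq2$, while $q\geq1$ and $r>0$ are fixed. Let $\A$ index the coordinates of $\bm{\alpha}$ together with the nonzero $\beta_j^0$'s and $\gamma_{kj}^0$'s, and write $|\A|=q+s$ with $s\geq1$. Index sets used as subscripts select subvectors and submatrices. Let $b_0$ be the smallest absolute value of a nonzero $\beta_j^0$ or $\gamma^0_{kj}$, and put
\[
\N=\{\bt_\A:\|\bt_\A-\bt^0_\A\|_\infty\leq b_0/2\},\qquad
\tilde{Q}_n(\bt_\A)=S_n(\bt_\A,\bm{0}),
\]
where $(\bt_\A,\bm{0})$ is $\bt_\A$ extended by zeros. Let $\bm{G}(\bt_\A)$ be the Jacobian of $\bt_\A\mapsto\bm{\mu}(\bt_\A,\bm{0})$. The first five conditions are those of WZM.

\begin{enumerate}
\item[\textbf{(C1)}] The errors are i.i.d., and for a constant $\sigma>0$, $P(|\bm{\nu}'\eps|\geq t)\leq2\exp\{-t^2/(2\sigma^2)\}$ for all unit vectors $\bm{\nu}$ and all $t>0$.
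\item[\textbf{(C2)}] $b_0\sqrt{n/s}\rightarrow\infty$.
\item[\textbf{(C3)}] There are constants $\bar{c},\uc>0$ such that, throughout $\N$, the eigenvalues of $\bm{G}'\bm{G}/n$ are at most $s\bar{c}$, and those of the Hessian of $\|\bm{Y}-\bm{\mu}(\bt_\A,\bm{0})\|_2^2/(2n)$ are at least $\uc$.
\item[\textbf{(C4)}] $\lambda_2=O(n^{-1/2})$.
\item[\textbf{(C5)}] $\Jt_{\A,\A}$ is positive semidefinite, and $\|\Jt_{\A,\A}\bt^0_\A\|_2=O(\sqrt{s})$.
\end{enumerate}

The Hessian in (C3) is the matrix that WZM write as $(\bm{G}'\bm{G}+\bm{F})/n$. It depends on $\bm{Y}$, and like WZM we treat the bound as holding surely. If it holds only on an event, our arguments apply on that event, and the probability of its complement is added to each error probability.

By (C3) and (C5), $\tilde{Q}_n$ is strongly convex on the compact convex set $\N$. Let $\bt^\ast_\A$ be its unique minimizer there. Any local minimizer of $\tilde{Q}_n$ in $\N$ equals $\bt_\A^\ast$, so this is the oracle estimate of WZM's Theorem 1. Define
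\[
\hbt=(\bt^\ast_\A,\bm{0}),\qquad \Dl=\bt^\ast_\A-\bt^0_\A,\qquad
\bm{e}=\bm{Y}-\bm{\mu}(\hbt),\qquad \tau=\lambda_2\|\Jt_{\A,\A}\bt^0_\A\|_2 .
\]
Let $\Pj$ be the orthogonal projection onto the span of the $q+s$ vectors $\bm{Z}_k$ (all $k$), $\bm{X}_j$ ($\beta_j^0\neq0$), and $\bm{W}_j^{(k)}$ ($\gamma_{kj}^0\neq0$). Both theorems rest on the following inequality.

\medskip
\noindent\textbf{Lemma 1}: Under Conditions (C3) and (C5), $(\bm{I}-\Pj)\bm{e}=(\bm{I}-\Pj)\eps$ and
\begin{equation}\label{key}
\frac{\uc}{2}\|\Dl\|_2^2+\frac{1}{n}\|\Pj\bm{e}\|_2^2\leq\frac{1}{n}\|\Pj\eps\|_2^2+\frac{2\tau^2}{\uc}.
\end{equation}
Under Conditions (C1)-(C5), it follows that
\begin{equation}\label{rates}
\|\Dl\|_2=O_p(\sqrt{s/n})\quad\textrm{and}\quad\|\bm{e}-\eps\|_2=O_p(\sqrt{s}).
\end{equation}

\medskip
\noindent\textbf{Theorem 1}: Assume Conditions (C1)-(C5). Fix $E\geq8\sigma\sqrt{(q+2)\log(5)/\uc}$, and let $\delta_n=4\tau/\uc+E\sqrt{s/n}$. Then
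\[
P\left\{\|\bt^\ast_\A-\bt^0_\A\|_2>\delta_n\right\}
<\exp\left(-\frac{n\uc\,\delta_n^2}{32\sigma^2}\right)
\leq\xi:=\exp\left(-\frac{[4\sqrt{n/s}\,\tau+E\uc]^2}{32\sigma^2\bar{c}}\right).
\]
For large $n$, $\bt^\ast_\A$ is a strict local minimizer of $\tilde{Q}_n$ whenever $\|\bt^\ast_\A-\bt^0_\A\|_2\leq\delta_n$.
\medskip

All proofs are in the Appendix. The quantities $\delta_n$ and $\xi$ are exactly those of WZM. They state the bound for every $E>0$, which Example 3 shows to be impossible. For selection, we use four more conditions.

\begin{enumerate}
\item[\textbf{(C6)}] $\max_{l\notin\A}\|\bm{x}_l\|_2=O(\sqrt{n})$, where $\bm{x}_l=\partial\bm{\mu}(\bt^0)/\partial\theta_l$. Explicitly, $\bm{x}_l=\bm{X}_j$ for a null $\beta_j$, and $\bm{x}_l=\beta_j^0\bm{W}_j^{(k)}$ for a null $\gamma_{kj}$.
\item[\textbf{(C7)}] $\log p=O(n^a)$ for some $a\in(0,1/2)$.
\item[\textbf{(C8)}] $\sqrt{s/n}=o(\lambda_1)$ and $n^{(a-1)/2}\sqrt{\log n}=o(\lambda_1)$.
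\item[\textbf{(C9)}] $\lambda_1=o(b_0)$.
\end{enumerate}

Each is implied by the WZM condition with the same number. Our (C6) keeps only their bounds on column norms. It drops their two bounds on cross products between null and nonnull columns, and their two bounds on the eigenvalues of the remainder matrices $\bm{T}_1^{(j)}$ and $\bm{T}_2^{(j)}$.

None of the nine conditions, here or in WZM, restricts the entries of $\Jt$ that link $\A$ to its complement. The original proof treats their contribution as negligible by citing (C5), which concerns $\Jt_{\A,\A}$ only. This contribution is measured by
\[
K_n=\frac{\lambda_2}{\lambda_1}\|\Jt_{\A^c,\A}\bt^\ast_\A\|_\infty .
\]
A term of the same kind appears in Condition (B)(ii) of \citet{Huang11}. The following nonrandom condition is enough to make it negligible.

\begin{enumerate}
\item[\textbf{(C10)}] $\|\Jt_{\A^c,\A}\bt^0_\A\|_\infty=O(\sqrt{s})$, and the largest Euclidean norm of a row of $\Jt_{\A^c,\A}$ is $O(\sqrt{n})$.
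\end{enumerate}

\noindent\textbf{Theorem 2}: Assume Conditions (C1)-(C9), and fix $\kappa\in(0,1)$. With probability tending to 1, both of the following hold.
\begin{enumerate}
\item[(a)] If $K_n\leq1-\kappa$, then $\hbt$ is a strict local minimizer of $Q_n$.
\item[(b)] If $K_n\geq1+\kappa$, then $\hbt$ is not a local minimizer of $Q_n$.
\end{enumerate}
If (C10) also holds, then $K_n=o_p(1)$, so $\hbt$ is a strict local minimizer of $Q_n$ with probability tending to 1.
\medskip

Because $\bt_\A^\ast\in\N$, the estimate $\hbt$ selects exactly the true main G effects and interactions, with the correct signs. By (\ref{rates}), $\|\hbt-\bt^0\|_2=O_p(\sqrt{s/n})$.

\medskip
\noindent{\bf Relation to the original statement}
Let $\B$ index the multipliers $\gamma_{kj}$ with $\beta_j^0=0$, and let $\hbt(\bm{g})$ be $\hbt$ with this block replaced by $\bm{g}$. WZM state their Theorem 2 for $\hbt(\hat{\bm{g}})$, where $\hat{\bm{g}}$ minimizes $\bm{g}\mapsto Q_n(\hbt(\bm{g}))$, although their proof drops the terms involving $\hat{\bm{g}}$. Our estimate is $\hbt(\bm{0})$. The next result shows that nothing is lost.

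\medskip
\noindent\textbf{Proposition 1}: Assume Conditions (C1)-(C9). With probability tending to 1, both of the following hold.
\begin{enumerate}
\item[(a)] If $\hat{\bm{g}}$ is a global minimizer of $\bm{g}\mapsto Q_n(\hbt(\bm{g}))$ and $\hbt(\hat{\bm{g}})$ is a local minimizer of $Q_n$, then $\hat{\bm{g}}=\bm{0}$.
\item[(b)] If $\bm{J}$ is positive semidefinite, $K_n<1/2$, and $\lambda_2\hbt'\Jt\hbt<r\lambda_1^2$, then $\bm{0}$ is the unique global minimizer of $\bm{g}\mapsto Q_n(\hbt(\bm{g}))$.
\end{enumerate}

Thus, outside an event of vanishing probability and the boundary case $|K_n-1|<\kappa$, the printed conclusion holds if and only if $\hat{\bm{g}}=\bm{0}$ and $K_n<1$. Theorem 2(a) covers all these cases. For the matrices used by WZM, the results take the following form.

\medskip
\noindent\textbf{Corollary 1}: Assume Conditions (C1)-(C4) and (C6)-(C9), and $\|\bt^0\|_\infty=O(1)$. Let $\bm{J}$ be positive semidefinite with bounded spectral norm, for example the spline or Laplacian matrix. Then $\hbt$ is a strict local minimizer of $Q_n$ with probability tending to 1. If also $\lambda_2s=o(\lambda_1^2)$, then $\hat{\bm{g}}=\bm{0}$ with probability tending to 1, so WZM's Theorem 2 holds as printed.

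\section{Counterexamples}

The first two examples share one setting. (a) Let $q=1$, let $n$ be a multiple of 4, and let $p=\lceil\exp(n^{1/4})\rceil$. (b) All design entries are $\pm1$. The columns $\bm{Z}_1$ and $\bm{X}_1$ repeat the patterns $(1,1,-1,-1)$ and $(1,-1,1,-1)$, so that $\bm{Z}_1$, $\bm{X}_1$, and $\bm{W}_1^{(1)}$ are orthogonal. (c) The errors are independent symmetric signs. (d) The nonzero parameters are $\alpha_1^0=1$, $\beta_1^0=10$, and $\gamma_{11}^0=1/4$, so $s=2$ and $b_0=1/4$. (e) $\lambda_1=n^{-1/3}$, $\lambda_2=n^{-1/2}$, and $J_{11}=1$.

All nine conditions hold in their original form. Condition (C1) with $\sigma=1$ is Hoeffding's inequality, and (C2), (C4), (C5), and (C7)-(C9) are immediate with $a=1/4$. The column norms in (C6) are $O(\sqrt{n})$. Each of the other matrices in WZM's (C6), as well as $\bm{G}'\bm{G}$, has three columns, and its entries are inner products of uniformly bounded $n$-vectors. The required $O(n)$ bounds follow.

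It remains to check the lower bound in (C3). By orthogonality, the restricted loss is, up to a constant,
\[
\tfrac12\left\{(\alpha-\tilde\alpha)^2+(\beta-\tilde\beta)^2+(\beta\gamma-\tilde\eta)^2\right\},
\]
where $\tilde\alpha,\tilde\beta,\tilde\eta$ are the least squares coefficients and $\tilde\eta\in[3/2,7/2]$. On $\N$ we have $|\beta-10|\leq1/8$ and $\gamma\in[1/8,3/8]$, so $|2\gamma-\tilde\eta/\beta|\leq2/3$. The Hessian form in $(\beta,\gamma)$ therefore satisfies
\[
(1+\gamma^2)u^2+2(2\beta\gamma-\tilde\eta)uv+\beta^2v^2\geq(u^2+\beta^2v^2)/3,
\]
and (C3) holds surely with $\uc=1/3$.

\medskip
\noindent{\bf Example 1: minimizing over the unidentified block}
Take the spline matrix, for which $J_{11}=1$, $J_{12}=-2$, and $J_{22}=5$. Write $t=\gamma_{11}^\ast\geq1/8$, and let $\bm{g}$ have $\gamma_{12}=2t/5$ as its only nonzero entry. The loss does not depend on $\bm{g}$, so for large $n$,
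\[
Q_n(\hbt(\bm{g}))-Q_n(\hbt)\leq\frac{r\lambda_1^2}{2}-\frac{2}{5}\lambda_2t^2\leq\frac{r}{2}n^{-2/3}-\frac{1}{160}n^{-1/2}<0 .
\]
Hence $\bm{0}$ is not a global minimizer over the block. By Proposition 1(a), with probability tending to 1, no global minimizer $\hat{\bm{g}}$ makes $\hbt(\hat{\bm{g}})$ a local minimizer of $Q_n$. The printed Theorem 2 fails, whereas Corollary 1 applies to $\hbt$.

\medskip
\noindent{\bf Example 2: a strong link to a null factor}
Take $\bm{J}=\bm{v}\bm{v}'$ with $\bm{v}=(1,\sqrt{n},0,\cdots,0)'$. The row for $\beta_2$ gives $K_n\geq\beta_1^\ast/\lambda_1\geq9n^{1/3}$. By Theorem 2(b) and Proposition 1(a), with probability tending to 1, neither $\hbt$ nor $\hbt(\hat{\bm{g}})$ is a local minimizer. So (C1)-(C9) alone are insufficient under either definition of the estimate.

\medskip
\noindent{\bf Example 3: small $E$ in Theorem 1}
Now let $q=2$ and $\lambda_2=0$, with standard Normal errors and $\bm{J}=\bm{0}$. Let $\beta_1^0=1$ be the only nonzero $\beta$ or $\gamma$, and let $\bm{Z}_1,\bm{Z}_2,\bm{X}_1$ be orthogonal with norm $\sqrt{n}$. Conditions (C1)-(C5) hold with $s=\sigma=\uc=\bar{c}=1$. The only local minimizer of $\tilde{Q}_n$ is the least squares estimate. It lies within $\delta_n=E/\sqrt{n}$ of the truth with probability $P(\chi_3^2\leq E^2)$, which is $O(E^3)$ as $E\downarrow0$. For small $E$, this is less than $1-\xi=1-\exp(-E^2/32)$.

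\section{Discussion}

For structured G-E interaction analysis, we have derived corrected estimation and selection theorems from the single inequality (\ref{key}). The product parametrization enters their proofs in only two ways. The oracle mean lies in a fixed space of dimension at most $q+s$, and each null derivative of the mean is a bounded multiple of a nonrandom vector. This is why main effects and interactions need no separate treatment.

Like the original results, ours concern one local minimizer. They do not show that it is the global minimizer, or that coordinate descent finds it. Example 1 shows that it need not be global, because the structure penalty can be lowered by activating multipliers whose main effects are zero. Such a change leaves the fitted interactions $\eta_{kj}$ unaltered, so a global theory may be better formulated in terms of $\bm{\beta}$ and $\bm{\eta}$.

\setcounter{equation}{0}
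\renewcommand\theequation{A\arabic{equation}}

\section*{Appendix}

The proof of Theorem 2 uses only Lemma 1.

\subsection*{Proof of Lemma 1}

Both $\bm{\mu}(\hbt)$ and $\bm{\mu}(\bt^0)$ lie in the range of $\Pj$. Hence $(\bm{I}-\Pj)\bm{e}=(\bm{I}-\Pj)\eps$, and so $\|\eps\|_2^2-\|\bm{e}\|_2^2=\|\Pj\eps\|_2^2-\|\Pj\bm{e}\|_2^2$. Since $\bt_\A^\ast$ minimizes $\tilde{Q}_n$ on the convex set $\N$, we have $\nabla\tilde{Q}_n(\bt_\A^\ast)'(\bt_\A^0-\bt_\A^\ast)\geq0$. The Hessian of $\tilde{Q}_n$ is at least $\uc\bm{I}$ on $\N$, so
\begin{align*}
\frac{\uc}{2}\|\Dl\|_2^2&\leq\tilde{Q}_n(\bt^0_\A)-\tilde{Q}_n(\bt^\ast_\A)\\
&=\frac{\|\Pj\eps\|_2^2-\|\Pj\bm{e}\|_2^2}{2n}-\lambda_2\Dl'\Jt_{\A,\A}\bt^0_\A-\frac{\lambda_2}{2}\Dl'\Jt_{\A,\A}\Dl .
\end{align*}
By (C5), the last two terms together are at most $\tau\|\Dl\|_2\leq\uc\|\Dl\|_2^2/4+\tau^2/\uc$. Rearranging gives (\ref{key}).

Integrating the tail in (C1) gives $\mathbb{E}(\bm{\nu}'\eps)^2\leq4\sigma^2$ for every unit vector $\bm{\nu}$. Thus $\mathbb{E}\|\Pj\eps\|_2^2\leq4\sigma^2(q+s)$. Also, $\tau^2=O(s/n)$ by (C4) and (C5). The right side of (\ref{key}) is therefore $O_p(s/n)$. As $\bm{e}-\eps=\Pj\bm{e}-\Pj\eps$, both parts of (\ref{rates}) follow. \hfill$\square$

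\subsection*{Proof of Theorem 1}

The unit sphere of a $d$-dimensional Euclidean space contains a set of at most $5^d$ points $\bm{\nu}$ such that $\|\bm{x}\|_2\leq2\max_{\bm{\nu}}|\bm{\nu}'\bm{x}|$ for every $\bm{x}$ in the space \citep[Lemmas 5.2 and 5.3]{Ver12}. Applying this to the range of $\Pj$, and using (C1), gives
\[
P\left(\|\Pj\eps\|_2^2>t\right)\leq2\cdot5^{q+s}\exp\{-t/(8\sigma^2)\},\qquad t>0.
\]
Suppose that $\|\Dl\|_2>\delta_n$. Since $\tau\leq\uc\delta_n/4$, (\ref{key}) forces
\[
\|\Pj\eps\|_2^2>\tfrac38n\uc\,\delta_n^2\geq\tfrac14n\uc\,\delta_n^2+\tfrac18\uc E^2s .
\]
Therefore
\[
P(\|\Dl\|_2>\delta_n)\leq\left[2\cdot5^{q+s}\exp\left(-\frac{\uc E^2s}{64\sigma^2}\right)\right]\exp\left(-\frac{n\uc\,\delta_n^2}{32\sigma^2}\right).
\]
By the choice of $E$, the bracket is at most $2\cdot5^{q+s-(q+2)s}\leq2/5$. This proves the first inequality.

The two matrices in (C3) have the same first diagonal entry, $\|\bm{Z}_1\|_2^2/n$, so $\uc\leq s\bar{c}$. The second inequality follows, because $\xi=\exp\{-n\uc^2\delta_n^2/(32\sigma^2s\bar{c})\}$. Finally, $\delta_n=O(\sqrt{s/n})=o(b_0)$. For large $n$, the bound $\|\Dl\|_2\leq\delta_n$ thus places the unique minimizer $\bt_\A^\ast$ in the interior of $\N$. \hfill$\square$

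\subsection*{Proof of Theorem 2}

By (\ref{rates}), (C2), and (C9), with probability tending to 1,
\begin{equation}\label{event}
\bt_\A^\ast\textrm{ is interior to }\N\quad\textrm{and}\quad b_0/2>r\lambda_1 .
\end{equation}
The second property makes the MCP terms indexed by $\A$ constant on $\N$.

First, consider the gradient of $S_n$ in a coordinate $l\notin\A$. The derivative $\partial\bm{\mu}(\hbt)/\partial\theta_l$ equals $\bm{X}_j$ for a null $\beta_j$, and $\hat\beta_j\bm{W}_j^{(k)}$ for a null $\gamma_{kj}$. Since $|\hat\beta_j|\leq\frac32|\beta_j^0|$, in both cases it is $t_l\bm{x}_l$ with $|t_l|\leq3/2$. Thus
\[
\frac{\partial S_n(\hbt)}{\partial\theta_l}=-\frac{t_l}{n}\bm{x}_l'\bm{e}+\lambda_2(\Jt\hbt)_l,\qquad
|\bm{x}_l'\bm{e}|\leq|\bm{x}_l'\eps|+\|\bm{x}_l\|_2\|\bm{e}-\eps\|_2 .
\]
There are at most $(q+1)p$ vectors $\bm{x}_l$, and they are nonrandom. So (C1), (C6), and the union bound give $\max_l|\bm{x}_l'\eps|=O_p(\sqrt{n\log p})$. With (\ref{rates}), (C7), and (C8),
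\[
\max_{l\notin\A}\frac{|\bm{x}_l'\bm{e}|}{n}=O_p\left(\sqrt{\frac{\log p}{n}}+\sqrt{\frac{s}{n}}\right)=o_p(\lambda_1).
\]
Hence $M_n:=\|\nabla_{\A^c}S_n(\hbt)\|_\infty$ satisfies $|M_n/\lambda_1-K_n|<\kappa$ with probability tending to 1. We work on the event where this and (\ref{event}) hold.

For (a), we have $M_n<\lambda_1$, and we use the coordinate-zeroing argument of \citet{FanLi01} and \citet{FanLv11}. Choose $m\in(M_n,\lambda_1)$. Since $\nabla S_n$ is continuous and $\rho'(0+)=\lambda_1$, there is a cube centered at $\hbt$ on which $\bt_\A\in\N$, $\|\nabla_{\A^c}S_n(\bt)\|_\infty\leq m$, and $\rho(|\theta_l|)>m|\theta_l|$ for every nonzero $\theta_l$ with $l\notin\A$. For $\bt$ in this cube, the segment from $(\bt_\A,\bm{0})$ to $\bt$ stays in the cube. The mean value theorem on this segment gives
\[
Q_n(\bt)-Q_n(\hbt)\geq\left\{\tilde{Q}_n(\bt_\A)-\tilde{Q}_n(\bt^\ast_\A)\right\}+\sum_{l\notin\A}\left\{\rho(|\theta_l|)-m|\theta_l|\right\}.
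\]
Every term in braces is nonnegative, and they all vanish only at $\bt=\hbt$. This proves (a).

For (b), we have $M_n>\lambda_1$. Since $\rho(t)\leq\lambda_1t$, a small move against the gradient in a coordinate attaining $M_n$ lowers $Q_n$.

Finally, under (C10), we have $\lambda_1K_n\leq\lambda_2\{O(\sqrt{s})+O(\sqrt{n})\|\Dl\|_2\}=O_p(\sqrt{s/n})$ by (C4) and (\ref{rates}). So $K_n=o_p(1)$ by (C8). \hfill$\square$

\subsection*{Proof of Proposition 1}

Work on the event (\ref{event}). The loss does not depend on $\bm{g}$, because the corresponding $\beta_j$'s are zero. Hence
\[
\phi(\bm{g}):=Q_n(\hbt(\bm{g}))-Q_n(\hbt)=\sum_{l\in\B}\rho(|g_l|)+\lambda_2\bm{g}'\Jt_{\B,\A}\bt_\A^\ast+\frac{\lambda_2}{2}\bm{g}'\Jt_{\B,\B}\bm{g}.
\]

For (a), hold the coordinates outside $\A$ at their values in $\hbt(\hat{\bm{g}})$. As a function of $\bt_\A\in\N$, $Q_n$ is then $\tilde{Q}_n(\bt_\A)+\lambda_2\bt_\A'\Jt_{\A,\B}\hat{\bm{g}}$ plus a constant. Since $\nabla\tilde{Q}_n(\bt_\A^\ast)=\bm{0}$, local minimality forces $\lambda_2\Jt_{\A,\B}\hat{\bm{g}}=\bm{0}$. So the linear term of $\phi$ vanishes at every multiple of $\hat{\bm{g}}$. The quadratic term is nonnegative at $\hat{\bm{g}}$: otherwise, as $\rho$ is bounded, $\phi(t\hat{\bm{g}})\rightarrow-\infty$ as $t\rightarrow\infty$. Therefore $0=\phi(\bm{0})\geq\phi(\hat{\bm{g}})\geq\sum_l\rho(|\hat{g}_l|)$, which gives $\hat{\bm{g}}=\bm{0}$.

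For (b), let $\bm{g}\neq\bm{0}$. The last two terms of $\phi$ sum to
\[
\frac{\lambda_2}{2}\left\{\hbt(\bm{g})'\Jt\hbt(\bm{g})-\hbt'\Jt\hbt\right\}>-\frac{r\lambda_1^2}{2}.
\]
If some $|g_l|\geq r\lambda_1$, its MCP term is $r\lambda_1^2/2$, and so $\phi(\bm{g})>0$. Otherwise $\rho(|g_l|)\geq\lambda_1|g_l|/2$ for all $l$, and $\phi(\bm{g})\geq(1/2-K_n)\lambda_1\|\bm{g}\|_1>0$. \hfill$\square$

\subsection*{Proof of Corollary 1}

Bounded true coefficients give $\|\bt^0\|_2=O(\sqrt{s})$ and, since $\bt_\A^\ast\in\N$, also $\|\hbt\|_2=O(\sqrt{s})$. As $\Jt$ is positive semidefinite with bounded spectral norm, (C5) and (C10) hold, and Theorem 2 gives the first claim together with $K_n=o_p(1)$. Moreover, $\lambda_2\hbt'\Jt\hbt=O(\lambda_2s)$, so Proposition 1(b) gives the second claim. \hfill$\square$

\end{document}
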